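\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\bglob}{\beta_{\mathrm{glob}}}
\newcommand{\bpoly}{\beta_{\mathrm{poly}}}

\title{Lossless Localization for Sparse Sample-Based\\ Sum-of-Squares Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse sample-based sum-of-squares (SOS) programming splits one global certificate equation into small systems joined by separators.
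Nezvadovitz and Rosen proved that this split preserves the bound when the vanishing ideal of the sampled variety decomposes across cliques.
However, that hypothesis can fail for lifted linear dynamics, and we show that the failure can force an exponential increase in relaxation degree.
In this work, we remove the hypothesis for every variety sampled by analytic rollouts along a clique tree.
The cost is governed by a Jacobian rank invariant $\nu$ that we call the \emph{memory}.
On a chain with $\varpi$ monomials per clique, $(\nu+1)\varpi$ random rollouts and their Jacobians yield, in time linear in the horizon, a block-sparse semidefinite program (SDP) with exactly the global bound.
Its separators have dimension at most $\nu\varpi$, which is asymptotically optimal among all convex formulations.
For time-invariant dynamics with $p$ states, we prove $\nu\le p$ from every rest state and, under a submersion condition, from almost every initial state.
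No controllability is needed, and the sample count depends on neither the horizon nor the degree of the dynamics.
Lastly, we obtain lossless formulations for a class of switched systems without enumerating mode sequences, and for arbitrary translation-invariant constraints on lattices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large polynomial models in planning and estimation are usually assembled from small groups of interacting variables, called cliques.
Sparse SOS relaxations exploit this by giving each clique its own nonnegativity certificate \cite{waki,lasserre}.
Sample-based relaxations exploit a different resource.
By matching the certificate to the objective at points of a variety $\W$, they use every identity that holds on $\W$, however hard it is to derive from the given equations \cite{cifuentes}.

Nezvadovitz and Rosen \cite{nr} recently combined the two.
The direct combination is a \emph{global} program in which each sampled equation involves all $K$ cliques.
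To restore locality, they let neighboring cliques exchange separator polynomials whose degree is the degree $\kappa$ of the certificate.
Their Membership Localization theorem \cite[Theorem~5.2]{nr} shows that nothing is lost if the vanishing ideal of $\W$ decomposes across the cliques in degree $\kappa$.
They verify this hypothesis when each sampled equality lies entirely within every clique that it touches.

That sufficient condition excludes dynamics, because consecutive transition equations share a state.
The difficulty is real.
We give a shift register with quadratic lifts on which the global program is exact at the first level, while the localized one has a gap of $K$ until its degree is exponential in the number of lifts.
A user must therefore choose between the stronger bound and the local structure.

In this work, we show how to have both.
The key observation is that a separator must be expressible from either side of its edge, so it cannot depend on the controls applied downstream.
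If $\nu$ steps of control can move the state in every direction that the whole past can, then such a function is determined, up to a constant, by its terms in those $\nu$ steps.
Its degree may be very large, but it lies in a space of small dimension, and an adjoint sweep along random rollouts finds that space.
For example, for any time-invariant polynomial system with $p$ states that starts from rest, and cliques of size $w$,
\[
  S \,=\, (p+1)\binom{w+\kappa}{\kappa}
\]
rollouts localize the global program exactly, at every horizon.
This is $p+1$ times the worst-case sample count of \cite{nr}, and the semidefinite blocks are unchanged.

\subsection{Related Work}

Sample-based SOS is due to L\"ofberg and Parrilo \cite{lofberg} and, on varieties, to Cifuentes and Parrilo \cite{cifuentes}.
The closest work to ours is \cite{nr}, whose formulation we adopt, and we know of no other result on when its localization preserves the bound.
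For traditional sparse SOS, polynomials on clique overlaps underlie results on convergence \cite{grimm}, convergence rates \cite{korda}, and tightness \cite{nie}.
Recent lifting methods create sparsity in composed objectives \cite{composition} and in problems with coupling constraints \cite{restoring}.
These hierarchies still couple cliques through moments of bounded degree, which is the restriction that we remove.

Several of our tools come from other fields.
The spaces in Section~\ref{sec:canonical} are the state spaces of a minimal tree realization of a linear code, as studied by Forney \cite{forney} and Kashyap \cite{kashyap}.
Our contribution is to bound them independently of $K$ and to compute them from few samples.
Telescoping stage costs are familiar from potential-based reward shaping \cite{ng}.
The rank stabilization in Theorem~\ref{thm:memory} adapts standard reachability arguments \cite{sontag,akm}.
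Theorem~\ref{thm:lattice} uses Noetherian modules in the manner of multidimensional systems theory \cite{oberst}, and Theorem~\ref{thm:links} is a continuous communication bound in the spirit of Abelson \cite{abelson}.

\subsection{Contribution Outline}

Section~\ref{sec:foundation} recalls the framework and identifies the separators that a lossless method needs.
We then prove the following results:
\begin{itemize}
  \item In Sections~\ref{sec:bounding} and~\ref{sec:sampling}, we bound these separators and compute them from rollouts. This gives our main result, Theorem~\ref{thm:main}, which localizes ideal membership without the decomposition hypothesis.
  \item In Section~\ref{sec:dynamics}, we bound the memory of time-invariant dynamics by the state dimension. We also treat discrete modes, implicit constraints, and lattices.
  \item In Section~\ref{sec:sharp}, we show that no convex formulation can use smaller separators, that our dimension bound is asymptotically attained, and that the advantage over \cite{nr} can be exponential.
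\end{itemize}

\subsection{Notation}

We write $\R[x_C]_{\le\kappa}$ for the polynomials of degree at most $\kappa$ in the variables indexed by $C$, and $\I(\W)$ for the ideal of polynomials vanishing on $\W$.
The tuple $(u_i,\ldots,u_j)$ is abbreviated $u_{i:j}$, and $\im$ denotes column space.
Analytic means real analytic.
A nonzero analytic function on a connected manifold vanishes only on a null set, so an analytic matrix function has its maximal rank almost everywhere (a.e.).
Operation counts refer to exact real arithmetic.

\section{Foundation}
\label{sec:foundation}

Let the cliques $C_1,\ldots,C_K$ cover $\{1,\ldots,n\}$, with $K\ge2$.
Except in Section~\ref{sec:lattice}, we assume the running intersection property (RIP): each $k>1$ has a parent $\pi(k)<k$ with $C_k\cap\bigcup_{l<k}C_l\subseteq C_{\pi(k)}$.
Let $\ch(k)$ be the set of children of $k$, and let $\D_k$ consist of $k$ and all its descendants.
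We call the overlap $s_k:=x_{C_k\cap C_{\pi(k)}}$ the \emph{state} of clique $k$, and take $s_1$ to be empty.
Finally, put $w:=\max_k|C_k|$ and $\Delta:=\max_k|\ch(k)|$.

\subsection{Sparse Sample-Based SOS}

We wish to bound the minimum $f^*$ of $f=\sum_k f_k$ over a set $\F$ defined by constraints $g_i\ge0$ and $h_j=0$.
Here $f_k\in\R[x_{C_k}]$, and each constraint is assigned to a clique containing its variables.
Samples come from a variety $\W\supseteq\F$.
At level $d$, clique $k$ has the \emph{local residual}
\[
  \zeta_k \,:=\, f_k-\beta_k-\sigma_{k,0}-\sum_i g_i\sigma_{k,i}-\sum_j h_j\lambda_{k,j},
\]
where the sums run over its constraints, $\beta_k\in\R$, all multipliers lie in $\R[x_{C_k}]_{\le2d}$, and the $\sigma_{k,i}$ are SOS.
Fix $\kappa\ge1$ bounding the degrees of all residuals, and set
\[
  \varpi \,:=\, \binom{w+\kappa}{\kappa}.
\]
With enough samples, the global program is
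\begin{equation}
  \bglob \,:=\, \sup\ \sum_k\beta_k
  \quad\text{s.t.}\quad \sum_k\zeta_k\in\I(\W).
  \label{eq:global}
\end{equation}
The localized program of \cite{nr} replaces this constraint with
\begin{equation}
  \zeta_k \,=\, \tau_k-\sum_{c\in\ch(k)}\tau_c
  \quad\text{on }\W\text{ for every }k,
  \qquad \tau_1=0,
  \label{eq:sep}
\end{equation}
for separators $\tau_k\in\R[s_k]_{\le\kappa}$.
Call its value $\bpoly$.
Summing \eqref{eq:sep} over $k$ shows that $\bpoly\le\bglob\le f^*$.
By \cite[Theorem~5.2]{nr}, the first inequality is an equality provided that
\begin{equation}
  \I(\W)\cap\sum_k\R[x_{C_k}]_{\le\kappa}
  \,=\,\sum_k\big(\I(\W)\cap\R[x_{C_k}]_{\le\kappa}\big).
  \label{eq:dec}
\end{equation}

To see how easily \eqref{eq:dec} fails, take $C_1=\{1,2\}$, $C_2=\{2,3\}$, and
\begin{equation}
  \W \,=\, \{x\in\R^3 \mid x_1=x_2^2,\ x_3=x_2^2\}.
  \label{eq:toy}
\end{equation}
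The residuals $\zeta_1=-x_1^\kappa$ and $\zeta_2=x_3^\kappa$ cancel on $\W$, but \eqref{eq:sep} forces $\tau_2=x_2^{2\kappa}$.
Thus separators of degree $\kappa$ miss a cancellation at every level of the hierarchy.

\subsection{Canonical Separators}
\label{sec:canonical}

Let $L_k$ be the space of functions on $\W$ given by $\R[x_{C_k}]_{\le\kappa}$.
It contains the constants and has dimension at most $\varpi$.
For a set $B$ of cliques, write $L(B):=\sum_{j\in B}L_j$.
The \emph{canonical separator space} is
\[
  T_k \,:=\, L(\D_k)\,\cap\,L(\{1,\ldots,K\}\setminus\D_k).
\]
In particular $T_1=\{0\}$, and for $k>1$ the space $T_k$ contains $\R[s_k]_{\le\kappa}|_\W$.

\begin{lemma}[Canonical Separators]
\label{lem:canonical}
Functions $\zeta_k\in L_k$ sum to zero if and only if \eqref{eq:sep} holds for some $\tau_k\in T_k$.
The solution of \eqref{eq:sep} is unique, and every element of $T_k$ occurs as $\tau_k$ for some such family.
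Moreover, \eqref{eq:dec} holds if and only if $T_k=\R[s_k]_{\le\kappa}|_\W$ for all $k>1$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:sep} over $\D_k$ gives $\tau_k=\sum_{j\in\D_k}\zeta_j$.
This proves uniqueness, and for $k=1$ it shows that the $\zeta_j$ sum to zero.
Conversely, if they sum to zero, these partial sums solve \eqref{eq:sep} and lie in $T_k$.
Subtracting the two expressions of any $\tau\in T_k$ gives a zero-sum family with $\tau_k=\tau$.

Assume \eqref{eq:dec}.
Then any zero-sum family has polynomial representatives of degree at most $\kappa$ that sum to the zero polynomial.
Their partial sum over $\D_k$ involves only variables occurring both in $\D_k$ and outside it, which by RIP belong to $s_k$.
Hence $T_k=\R[s_k]_{\le\kappa}|_\W$.
Conversely, if these equalities hold and $\sum_k\zeta_k\in\I(\W)$, choose $\tau_k\in\R[s_k]_{\le\kappa}$ satisfying \eqref{eq:sep}.
The polynomials $\zeta_k-\tau_k+\sum_{c\in\ch(k)}\tau_c$ then give the decomposition required in \eqref{eq:dec}.
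\end{proof}

So the canonical spaces are always lossless, and they reduce to those of \cite{nr} exactly when its hypothesis holds.
However, their definition involves the entire problem.
It gives no bound independent of $K$ on their dimension or on the number of samples needed to find them.

\section{Bounding Separators}
\label{sec:bounding}

A natural way to sample along a clique tree is to generate each clique from its state and some fresh random inputs.

\begin{definition}
A \emph{rollout sampler} consists of analytic maps $x_{C_k}=Z_k(s_k,u_k)$, defined for all real $s_k$ and all \emph{controls} $u_k\in\R^{q_k}$ with $0\le q_k\le w$, where $Z_k$ leaves the coordinates in $s_k$ unchanged.
Applying them in order produces the \emph{rollout} $x(u)$ of $u=u_{1:K}$.
The sampler's variety $\W$ is the Zariski closure of the set of rollouts.
\end{definition}

This covers time-varying dynamics, scenario trees, polynomial and trigonometric lifts, and Cayley updates of rotations.
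The controls need not be decision variables.
A polynomial vanishes on $\W$ exactly when it vanishes on all rollouts, so we regard elements of $L_k$ as analytic functions of $u$.
We use two facts repeatedly:
the controls $u_{\D_k}$ do not affect any clique outside $\D_k$, and each clique in $\D_k$ is an analytic function of $(s_k,u_{\D_k})$.

\begin{definition}
\label{def:memory}
Let $B\subseteq\D_k$ be a connected set containing $k$.
Let $\partial B$ be the set of cliques outside $B$ whose parents lie in $B$, and let $s_{\partial B}$ stack their states.
We call $B$ a \emph{buffer} for $k$ if
\begin{equation}
  \im\frac{\partial s_{\partial B}}{\partial u_B}
  \,=\,\im\frac{\partial s_{\partial B}}{\partial u}
  \qquad\text{for a.e.\ }u.
  \label{eq:buffer}
\end{equation}
The \emph{memory} $\nu$ is the least integer such that every $k>1$ has a buffer with at most $\nu$ cliques.
\end{definition}

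The set $\D_k$ is always a buffer because $\partial\D_k$ is empty, so every sampler has a memory.
A star rooted at its center has $\nu=1$.
A chain has memory at most $\nu$ if any $\nu$ consecutive controls can move the resulting state in every direction.
Condition \eqref{eq:buffer} asks for less than this, since it concerns only the directions in which some control can move the state.

The controls let us enclose $T_k$ in a space that depends on only one side of the edge.
Define
\[
  Q_k \,:=\, \big\{\phi\in L(\D_k) \;\big|\; \phi\text{ does not depend on }u_{\D_k}\big\},
  \qquad
  Y_k \,:=\, L_k+\sum_{c\in\ch(k)}Q_c .
\]
Functions of the cliques outside $\D_k$ do not depend on $u_{\D_k}$, so $T_k\subseteq Q_k$.

\begin{lemma}[Separator Recursions]
\label{lem:rec}
Every $\phi\in Q_k$ equals $\hat\phi(s_k)$ for an analytic function $\hat\phi$, which is a polynomial if the sampler is polynomial.
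Moreover, for each $k$ and each $c\in\ch(k)$,
\begin{align}
  Q_k \,&=\, \{\phi\in Y_k \mid \partial\phi/\partial u_k=0\}, \label{eq:up}\\
  T_c \,&=\, Q_c\cap\Big(T_k+L_k+\sum_{c'\in\ch(k)\setminus\{c\}}Q_{c'}\Big). \label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Write $\phi=\Psi(s_k,u_{\D_k})$ by composing the maps $Z_j$ for $j\in\D_k$.
Neither $\phi$ nor $s_k$ depends on $u_{\D_k}$, so we can take $\hat\phi=\Psi(\,\cdot\,,0)$.

For \eqref{eq:up}, write $\phi\in Q_k$ as $\zeta+\sum_{c\in\ch(k)}\eta_c$ with $\zeta\in L_k$ and $\eta_c\in L(\D_c)$.
The controls $u_{\D_c}$ can affect only the term $\eta_c$, and they do not affect $\phi$.
Hence $\eta_c\in Q_c$ and $\phi\in Y_k$.
Conversely, no element of $Y_k$ depends on the controls in $\D_k\setminus\{k\}$, so the right side of \eqref{eq:up} lies in $Q_k$.

In \eqref{eq:down}, the space in parentheses is spanned by functions of cliques outside $\D_c$, so the right side lies in $T_c$.
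Now let $\tau\in T_c\subseteq Q_c$, and write
\[
  \tau \,=\, \eta+\zeta+\sum_{c'\ne c}\eta_{c'},
  \qquad \eta\in L(\{1,\ldots,K\}\setminus\D_k),\quad \zeta\in L_k,\quad \eta_{c'}\in L(\D_{c'}).
\]
Since $\tau\in L(\D_c)$, it does not depend on $u_{\D_{c'}}$, and so $\eta_{c'}\in Q_{c'}$ as before.
Solving for $\eta$ shows that it also lies in $L(\D_k)$, and therefore in $T_k$.
\end{proof}

\begin{lemma}[Dimension Bound]
\label{lem:dim}
For every $k>1$, we have $\dim T_k\le\dim Q_k\le1+\nu(\varpi-1)$.
\end{lemma}

\begin{proof}
Choose a buffer $B$ for $k$ with $|B|\le\nu$, and put $N:=\R+\sum_{c\in\partial B}L(\D_c)$.
The set $B$ and the subtrees $\D_c$ for $c\in\partial B$ partition $\D_k$.
Thus $N$ has codimension at most $\nu(\varpi-1)$ in $L(\D_k)$, and it suffices to show that every $\phi\in Q_k\cap N$ is constant.

Write $\phi$ as a constant plus $\sum_{c\in\partial B}\eta_c$, with $\eta_c\in L(\D_c)$.
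Only $\eta_c$ can depend on $u_{\D_c}$, so $\eta_c\in Q_c$.
By Lemma~\ref{lem:rec}, $\phi=\hat\phi(s_{\partial B})$ for an analytic function $\hat\phi$.
Since $\phi$ does not depend on $u_B$,
\[
  0 \,=\, \frac{\partial\phi}{\partial u_B}
  \,=\, \nabla\hat\phi(s_{\partial B})^\top\,\frac{\partial s_{\partial B}}{\partial u_B}.
\]
By \eqref{eq:buffer}, the same gradient annihilates all of $\partial s_{\partial B}/\partial u$ for a.e.\ $u$.
Hence $\partial\phi/\partial u$ vanishes a.e., and by continuity everywhere.
\end{proof}

\section{Sampling Separators}
\label{sec:sampling}

Both recursions in Lemma~\ref{lem:rec} take place inside the small space $Y_k$.
We can therefore carry them out on sampled values, without ever expanding a separator in monomials.
Given control vectors $u^{(1)},\ldots,u^{(S)}$ and a basis $\psi_k$ of each $T_k$ (empty for $k=1$), consider the SDP
\begin{equation}
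  \sup\ \sum_k\beta_k
  \quad\text{s.t.}\quad
  \zeta_k \,=\, \gamma_k^\top\psi_k-\sum_{c\in\ch(k)}\gamma_c^\top\psi_c
  \quad\text{at }u^{(1)},\ldots,u^{(S)},\text{ for every }k.
  \label{eq:sdp}
\end{equation}
Its variables are the local certificates and the free vectors $\gamma_k$.
It differs from the localized SDP of \cite{nr} only in the separator bases and the number of samples.

\begin{theorem}[Lossless Localization]
\label{thm:main}
Let $\W$ be the variety of any rollout sampler, and let $\nu$ be its memory.
\begin{enumerate}
  \item[(a)] For $\zeta_k\in\R[x_{C_k}]_{\le\kappa}$, the sum $\sum_k\zeta_k$ lies in $\I(\W)$ if and only if \eqref{eq:sep} holds with $\tau_k\in T_k$.
  Each $T_k$ has dimension at most $1+\nu(\varpi-1)$ and consists of functions of the overlap $s_k$.
  These are polynomials if the sampler is polynomial.
\end{enumerate}
Now draw $S:=(1+\Delta\nu)\varpi$ control vectors independently from a distribution with a density.
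With probability one, the following also hold.
\begin{enumerate}
  \item[(b)] The sampled values of bases $\psi_{1:K}$ can be computed in $O(KwS^3)$ operations from the values and Jacobians of $Z_{1:K}$ along these $S$ rollouts.
  \item[(c)] For all problem data with residuals of degree at most $\kappa$, the SDP \eqref{eq:sdp} admits exactly the same local certificates as \eqref{eq:global}.
  In particular, its value is $\bglob$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Lemmas~\ref{lem:canonical}, \ref{lem:rec}, and~\ref{lem:dim}.

Let $V$ be a fixed space of analytic, possibly vector-valued, functions of $u$ with $\dim V\le S$.
If some nonzero element of $V$ vanishes at the samples drawn so far, then it almost surely does not vanish at the next one.
Each draw thus lowers the dimension of the kernel of evaluation until that kernel is trivial.
So evaluation at the $S$ samples is almost surely injective on $V$.
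By Lemma~\ref{lem:dim},
\begin{equation}
  \dim Y_k \,\le\, \varpi+\sum_{c\in\ch(k)}\dim Q_c \,\le\, S.
  \label{eq:count}
\end{equation}
The spaces $Y_k$ and $\{\partial\phi/\partial u_k\mid\phi\in Y_k\}$ do not depend on the samples.
Hence, almost surely, evaluation is injective on all $2K$ of them.
We assume this from now on.

For (b), we first compute the spaces $Q_k$ for $k=K,\ldots,2$.
Each basis element of $Q_k$ will be a linear combination of monomials from the cliques in $\D_k$, and so defines a function $\Psi(s_k,u_{\D_k})$.
We store only the values of $\Psi$ and $\partial\Psi/\partial s_k$ at the samples.
Suppose that this has been done for the children of $k$.
Their basis elements and the monomials of $C_k$ generate $Y_k$, and by \eqref{eq:count} there are at most $S$ of these generators.
For each one, we know its sampled values and its sampled gradient in $x_{C_k}$, with the controls below $k$ held fixed.
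Multiplying that gradient by the Jacobian of $Z_k$ gives its derivatives in $u_k$ and $s_k$.

By injectivity, a maximal independent set of value vectors selects a basis of $Y_k$.
Again by injectivity, a combination of this basis satisfies $\partial\phi/\partial u_k=0$ identically exactly when it does so at the samples.
By \eqref{eq:up}, the nullspace of a matrix with $Sq_k$ rows and at most $S$ columns therefore gives a basis of $Q_k$.
The same combinations of values and $s_k$-derivatives give the data to be stored.
Since $q_k\le w\le S$, this step takes $O(wS^3)$ operations.

Next, start from $T_1=\{0\}$ and apply \eqref{eq:down} for $k=1,\ldots,K$.
Since $T_k\subseteq Q_k\subseteq Y_k$, all spaces in that formula lie in $Y_k$.
Their sums and intersections can thus be computed on value vectors in $\R^S$, using $O(S^3)$ operations per edge.
This proves (b).

For (c), the difference between the two sides of the $k$th equation in \eqref{eq:sdp} lies in $Y_k$.
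It therefore vanishes at the samples exactly when it vanishes on $\W$, and (a) finishes the proof.
\end{proof}

The memory need not be known in advance, because the rank saturation test of \cite{cifuentes,nr} carries over.
For any sample count $S$, evaluation on $Y_k$ almost surely has rank $\min(S,\dim Y_k)$.
If every computed rank is below $S$, including that of $Y_1$, then induction from the leaves shows that $\dim Y_k<S$ for all $k$ and that the output is correct.

The Jacobians can come from automatic differentiation.
If $Z_k$ is a polynomial black box of degree $\delta$, interpolation gives them exactly from $\delta$ extra evaluations of $Z_k$ per input coordinate.
Finally, since $\bpoly\le\bglob\le f^*$, every convergence guarantee for the hierarchy of \cite{nr} also holds for \eqref{eq:sdp}.

\section{Handling Dynamics}
\label{sec:dynamics}

We now show that the memory is small in trajectory optimization.
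Consider
\begin{equation}
  \xi_t \,=\, F(\xi_{t-1},u_t),\qquad t=1,\ldots,K,
  \label{eq:dyn}
\end{equation}
with $F:\R^p\times\R^q\to\R^p$ analytic and $\xi_0$ fixed.
Clique $t$ contains $(\xi_{t-1},u_t,\xi_t)$ and any lifts that are analytic in these variables.
The lifts may vary with $t$.
The cliques form a chain with $s_{t+1}=\xi_t$ and $\Delta=1$.

\begin{theorem}[Memory of Time-Invariant Systems]
\label{thm:memory}
The sampler \eqref{eq:dyn} has $\nu\le p$ at every horizon $K$:
\begin{enumerate}
  \item[(a)] for every $\xi_0$ that is a rest state, meaning $F(\xi_0,\bar u)=\xi_0$ for some $\bar u$;
  \item[(b)] for a.e.\ $\xi_0\in X$, whenever $X\subseteq\R^p$ is a connected analytic submanifold and $F$ restricts to a map $X\times\R^q\to X$ that is a submersion at some point.
\end{enumerate}
In both cases, $(p+1)\varpi$ rollouts suffice for lossless localization.
\end{theorem}

\begin{proof}
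Let $\Gamma_{i,t}:=\im(\partial\xi_t/\partial u_{i+1:t})\subseteq\R^p$.
We show that
\begin{equation}
  \Gamma_{t,t+p}\,=\,\Gamma_{0,t+p}\quad\text{for a.e.\ }u,\text{ for all }t\ge0.
  \label{eq:gamma}
\end{equation}
Then $\{t+1,\ldots,t+p\}$ is a buffer for $t+1$ if $t+p<K$, and otherwise $\D_{t+1}$ has at most $p$ elements.
The inclusion $\subseteq$ in \eqref{eq:gamma} always holds, so it is enough to compare dimensions.

(a) Let $\Phi_j$ map $u_{1:j}$ to $\xi_j$, and let $r_j$ be the maximal rank of its Jacobian.
Since $\Phi_{j+1}(\bar u,v)=\Phi_j(v)$, we have $0=r_0\le r_1\le\cdots\le p$.
Hence $r_j=r_{j+1}$ for some $j\le p$.
Choose $v$ at which $\Phi_j$ has rank $r_j$.
Then $\Phi_{j+1}$ has constant rank $r_j$ near $(\bar u,v)$, so it maps a neighborhood of this point into an $r_j$-dimensional submanifold.
Near $v$, the map $\Phi_j=\Phi_{j+1}(\bar u,\cdot\,)$ is a submersion into the same submanifold, and so it has a local right inverse.
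It follows that $\Phi_{j+1}=\Phi_j\circ\chi$ near $(\bar u,v)$ for an analytic map $\chi$.

Appending further controls $v''$ gives $\Phi_{i+1}(v',v'')=\Phi_i(\chi(v'),v'')$ on a nonempty open set, for each $i\ge j$.
Thus $r_{i+1}\le r_i$ for $i\ge j$, and so $\dim\Gamma_{0,t+p}\le r_p$.
On the other hand, setting the first $t$ controls to $\bar u$ shows that $\dim\Gamma_{t,t+p}\ge r_p$ at some point, and therefore a.e.
This proves \eqref{eq:gamma}.

(b) Now let $\xi_0$ vary over $X$, and let $r_j$ be the maximal dimension of $\Gamma_{0,j}$ over $(\xi_0,u)$.
By analyticity, $F:X\times\R^q\to X$ is a submersion a.e., so preimages of null sets under it are null.
By composition, the same holds for the map $(\xi_0,u_{1:t})\mapsto(\xi_i,u_{i+1:t})$.
Time invariance then gives $\dim\Gamma_{i,t}=r_{t-i}$ for a.e.\ $(\xi_0,u)$.

Since $\Gamma_{1,j+1}\subseteq\Gamma_{0,j+1}$, the sequence $r_j$ is nondecreasing, and again $r_j=r_{j+1}$ for some $j\le p$.
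For this $j$, we have $\Gamma_{1,j+1}=\Gamma_{0,j+1}$ a.e.
The chain rule gives
\[
  \Gamma_{i,t+1}\,=\,\frac{\partial F}{\partial\xi}(\xi_t,u_{t+1})\,\Gamma_{i,t}
  +\im\frac{\partial F}{\partial u}(\xi_t,u_{t+1}),
\]
so $\Gamma_{1,t}=\Gamma_{0,t}$ a.e.\ for all $t\ge j+1$.
Thus $r_t$ is constant for $t\ge j$, and both sides of \eqref{eq:gamma} have dimension $r_p$ for a.e.\ $(\xi_0,u)$.
Fubini's theorem and a countable union over $t$ give a single null set of initial states outside which \eqref{eq:gamma} holds.
\end{proof}

For $X=\R^p$, the condition in (b) holds for every Euler scheme $F=\xi+h\,a(\xi,u)$, apart from finitely many step sizes $h$.
Allowing a submanifold covers constrained states such as unit quaternions.

\subsection{Discrete Modes}

Suppose that each clique of a tree may choose among polynomial maps $Z_k^0,\ldots,Z_k^\mu$.
Every assignment of modes defines a rollout sampler, and we let $\W$ be the union of the resulting $(\mu+1)^K$ varieties.
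Let $\W^0$ be the \emph{reference} variety, on which all modes are $0$.

\begin{theorem}[Single-Switch Reduction]
\label{thm:modes}
Suppose that, for each $k$, every polynomial in $s_k$ that vanishes on $\W^0$ also vanishes on $\W$.
Then a sum of local polynomials $\zeta_k\in\R[x_{C_k}]$ vanishes on $\W$ if and only if it vanishes on the $1+\mu K$ varieties with at most one nonzero mode.
Moreover, the canonical spaces $T_k$ of $\W$ consist of polynomials in $s_k$ and have dimension at most $1+\nu(\varpi-1)$, where $\nu$ is the memory of the reference sampler.
\end{theorem}

\begin{proof}
Assume that the sum vanishes on the $1+\mu K$ varieties.
Let the polynomial $\hat\tau_k(s)$ be the value of $\sum_{j\in\D_k}\zeta_j$ when $s_k=s$ and all modes and controls in $\D_k$ are zero.
In particular, $\hat\tau_1=0$.

Fix a clique $k$, a mode $i$, a control $v$, and a reference rollout.
Modify this rollout within $\D_k$ in two ways.
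In the first, set all modes and controls there to zero.
In the second, do the same except that clique $k$ uses $(i,v)$.
Both total sums vanish, and their terms outside $\D_k$ agree.
Subtracting gives
\[
  \hat\tau_k(s_k)\,=\,\zeta_k(x_{C_k})+\sum_{c\in\ch(k)}\hat\tau_c(s_c),
  \qquad\text{where }x_{C_k}=Z_k^i(s_k,v).
\]
For fixed $(i,v)$, this is a polynomial equation in $s_k$ that holds on $\W^0$, and hence on $\W$.
Since $(i,v)$ was arbitrary, \eqref{eq:sep} holds along every rollout with $\tau_k=\hat\tau_k(s_k)$.
Summing over $k$ proves the first claim.

By Lemma~\ref{lem:canonical}, every element of $T_k$ has the form $\hat\tau_k(s_k)$.
By hypothesis, restriction to $\W^0$ is therefore injective on $T_k$.
Its image lies in the canonical space of $\W^0$, to which Lemma~\ref{lem:dim} applies.
\end{proof}

The hypothesis holds, for example, if the reference values of each $s_k$ fill a set with nonempty interior.
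Drawing $K\varpi$ random rollouts from each of the $1+\mu K$ samplers then almost surely determines every element of $L(\{1,\ldots,K\})$.
The spaces $T_k$ follow by linear algebra in polynomially many operations.
Lemma~\ref{lem:canonical} gives $T_k\subseteq L_k+\sum_{c\in\ch(k)}T_c$, so each clique retains at most $(1+\Delta\nu)\varpi$ independent equations.
Here the preprocessing sample count grows with $K$, but the size of the SDP per clique does not.

\subsection{Translation-Invariant Constraints}
\label{sec:lattice}

A qualitative form of lossless localization holds with no sampler and no RIP.
Fix a finite stencil $\Sigma\subset\mathbb Z^D$ and any set $\mathcal Y\subseteq(\R^p)^\Sigma$ of allowed local configurations.
For a box $\Lambda\subset\mathbb Z^D$, place one clique on $k+\Sigma$ for each $k\in\Lambda$, and let
\[
  \W_\Lambda\,:=\,\big\{(\xi_i)_{i\in\Lambda+\Sigma} \;\big|\; \xi_{k+\Sigma}\in\mathcal Y\ \ \forall k\in\Lambda\big\}.
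\]
This includes implicit and hybrid dynamics with free initial state, as well as discretized partial differential equations.
Boundary conditions are left to multipliers.
Let $P$ be the space of polynomials of degree at most $\kappa$ on $(\R^p)^\Sigma$.
Let $\operatorname{Rel}(\Lambda)$ be the space of families $\zeta\in P^\Lambda$ with $\sum_k\zeta_k(\xi_{k+\Sigma})=0$ on $\W_\Lambda$.

\begin{theorem}[Bounded-Window Localization]
\label{thm:lattice}
There is an integer $b$, depending only on $\Sigma$, $\mathcal Y$, and $\kappa$, with the following property.
For every box $\Lambda$, the space $\operatorname{Rel}(\Lambda)$ is the sum of the spaces $\operatorname{Rel}(\Lambda')$, extended by zero, over the boxes $\Lambda'\subseteq\Lambda$ with at most $b$ sites per side.
\end{theorem}

\begin{proof}
A configuration in $\W_\Lambda$ restricts to one in $\W_{\Lambda'}$ for any box $\Lambda'\subseteq\Lambda$.
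Hence extension by zero maps $\operatorname{Rel}(\Lambda')$ into $\operatorname{Rel}(\Lambda)$.

Grade the ring $A:=\R[v_1,\bar v_1,\ldots,v_D,\bar v_D]$ by $\mathbb N^D$, with $v_i$ and $\bar v_i$ both of degree $e_i$.
For $N\in\mathbb N^D$, let $\Lambda_N:=\prod_i\{0,\ldots,N_i\}$.
The map
\[
  \zeta\ \longmapsto\ \sum_{k\in\Lambda_N}\zeta_k\otimes v^k\,\bar v^{\,N-k}
\]
identifies $P^{\Lambda_N}$ with the degree-$N$ part of the free module $P\otimes A$.
Multiplication by $\bar v_i$ adds a layer of zeros after the box in direction $i$.
Multiplication by $v_i$ translates the family by $e_i$ and adds a layer of zeros before it.
Both operations preserve relations, by the first paragraph and translation invariance.

Thus $\bigoplus_N\operatorname{Rel}(\Lambda_N)$ is a graded submodule of $P\otimes A$.
Since $\dim P<\infty$, Hilbert's basis theorem gives it finitely many homogeneous generators.
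Choose $b$ larger than every coordinate of their degrees.
Every element of $\operatorname{Rel}(\Lambda_N)$ is a real linear combination of monomial multiples of these generators, and each such multiple is a translated generator extended by zero.
\end{proof}

We can therefore replace the constraint in \eqref{eq:global} by equating $(\zeta_k)_k$ with a free combination of these window relations.
The resulting SDP has value $\bglob$, at most $\dim P$ equations per clique, and $O(|\Lambda|)$ additional free variables, each of which touches at most $b^D$ cliques.
Unlike Theorem~\ref{thm:main}, this result gives no explicit constant.

\section{Establishing Sharpness}
\label{sec:sharp}

Lemma~\ref{lem:canonical} shows that linear separator spaces reproducing all cancellations must contain $T_k$.
We now rule out any other convex way of coupling the two sides more cheaply.
Fix $k>1$ and regard the objective components $f_j\in L_j$ as inputs.
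A \emph{split formulation with $m$ links} is a pair of convex sets, one in the variables $\big((f_j)_{j\in\D_k},\gamma\big)$ and the other in $\big((f_j)_{j\notin\D_k},\gamma\big)$, where $\gamma\in\R^m$.
It \emph{accepts} an input if some $\gamma$ is compatible with both sets.

\begin{theorem}[Minimal Coupling]
\label{thm:links}
Let $\F$ be compact and Zariski dense in $\W$.
Suppose that a split formulation accepts every input with $\bglob>0$ and accepts only inputs with $f^*\ge0$.
Then $m\ge\dim T_k$.
\end{theorem}

\begin{proof}
By density, $\|\tau\|:=\max_\F|\tau|$ is a norm on $T_k$.
Choose a full-dimensional simplex in $T_k$ containing the unit ball.
For each vertex $\tau$, choose an input whose components sum to $\tau$ on $\D_k$ and to $1-\tau$ outside $\D_k$.
Its objective equals $1$ on $\W$, so it is accepted with some witness $\gamma(\tau)$.
Extend the inputs and witnesses affinely over the simplex.
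By convexity, they remain in both sets.

If $m<\dim T_k$, the linear part of the affine map $\gamma$ has a kernel, so $\gamma(\tau)=\gamma(-\tau)$ for some $\tau$ with $\|\tau\|=1$.
We can then combine the inner components for $\tau$ with the outer components for $-\tau$, and vice versa.
The formulation accepts the resulting objectives $1+2\tau$ and $1-2\tau$.
One of them has minimum $-1$ on $\F$, a contradiction.
\end{proof}

The SDP \eqref{eq:sdp} attains this number of links on every edge at once, since constant separators can move all the $\beta_j$ to the root.
The next example shows how large this number can be, and how much polynomial separators of bounded degree can lose.

\begin{theorem}[Sharpness and Exponential Separation]
\label{thm:sharp}
For all $p,r\ge1$, there is a linear system \eqref{eq:dyn} starting from rest, with quadratic lifts and box constraints, for which $K=2p$, $\nu=p$, $w=2p+1+r$, the set $\F$ is Zariski dense in $\W$, and the following hold.
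\begin{enumerate}
  \item[(a)] $\dim T_{p+1}\ge1+p\binom r\kappa$. For fixed $p$ and $\kappa$, this is $(1-o(1))\,\nu\varpi$ as $r\to\infty$.
  \item[(b)] There is a linear objective with $\bglob=f^*=0$ at every level, but $\bpoly\le-K$ whenever $\kappa<2^r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take scalar controls and the shift register $\xi_t=(u_t,\xi_{t-1,1},\ldots,\xi_{t-1,p-1})$ with $\xi_0=0$.
Add to clique $t$ the lifts
\[
  y_{t,i}\,=\,2y_{t,i-1}^2-1,\qquad i=1,\ldots,r,
\]
where $y_{t,0}$ stands for $u_t$ if $t\le p$, and for $\xi_{t-1,p}=u_{t-p}$ if $t>p$.
In each clique, impose $1-x_i^2\ge0$ on every variable.
Then $\F$ consists of the rollouts with $u\in[-1,1]^{2p}$, which are Zariski dense in $\W$.
We have $\nu\le p$ by Theorem~\ref{thm:memory}.
Equality holds because $\xi_t=(u_t,\ldots,u_{t-p+1})$ for $t\ge p$, so clique $p+1$ has no buffer with fewer than $p$ cliques.
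Writing $\mathsf C_N(\cos\theta)=\cos N\theta$ for the Chebyshev polynomials, we have
\[
  y_{t,i}\,=\,y_{t+p,i}\,=\,\mathsf C_{2^i}(u_t)\quad\text{on }\W,\qquad 1\le t\le p.
\]

(a) For $t\le p$, every product of $\kappa$ distinct entries among $y_{t,1},\ldots,y_{t,r}$ lies in $T_{p+1}$.
By uniqueness of binary expansions, these products are polynomials in $u_t$ of distinct positive degrees.
Taken over all $t\le p$ and together with $1$, they are linearly independent.
Both $\binom r\kappa$ and $\varpi$ are asymptotic to $r^\kappa/\kappa!$.

(b) Let $f_t=y_{t,r}$ for $t\le p$ and $f_t=-y_{t,r}$ for $t>p$.
Then $f=0$ on $\W$, so the zero certificate gives $\bglob=f^*=0$.
Put $N:=2^r$, and consider any feasible point of the program defining $\bpoly$ with $\kappa<N$.
Its separator $\tau:=\tau_{p+1}$ is a polynomial of degree less than $N$ in $u_{1:p}$.
Sum \eqref{eq:sep} on each side of this edge, and use $f_t-\beta_t\ge\zeta_t$ on $\F$.
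For all $u_{1:p}\in[-1,1]^p$, we obtain
\begin{equation}
  \sum_{t\le p}\mathsf C_N(u_t)-\sum_{t\le p}\beta_t\,\ge\,-\tau,
  \qquad
  -\sum_{t\le p}\mathsf C_N(u_t)-\sum_{t>p}\beta_t\,\ge\,\tau.
  \label{eq:two}
\end{equation}
For $j$ uniform on $\{0,\ldots,N-1\}$, let $\rho_+$ be the law of $\cos(2j\pi/N)$ and $\rho_-$ the law of $\cos((2j+1)\pi/N)$.
Then $\mathsf C_N=\pm1$ on the support of $\rho_\pm$.
A geometric sum shows that $\mathsf C_l$ has mean zero under both laws for $0<l<N$.
Hence their moments agree below degree $N$, and $\tau$ has the same mean under $\rho_-^{\otimes p}$ and $\rho_+^{\otimes p}$.
Integrate the first inequality in \eqref{eq:two} against $\rho_-^{\otimes p}$ and the second against $\rho_+^{\otimes p}$.
Adding the results gives $\sum_t\beta_t\le-2p$.
\end{proof}

In this example $\kappa=2d+2$.
At $d=1$, the SDP \eqref{eq:sdp} is exact and has size polynomial in $p+r$.
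The hierarchy of \cite{nr} keeps a gap of at least $K$ until $d\ge2^{r-1}-1$.
Its semidefinite blocks then have size at least $2^{r-1}$ even after quotienting, because $1,u_t,\ldots,u_t^d$ are independent on $\W$.

Part (a) also bounds the sample count.
A formulation that passes separators through their values at $S$ rollouts has $S$ links, so it needs $S\ge(1-o(1))\nu\varpi$ to be valid and lossless for all objectives.
On chains, our count $(\nu+1)\varpi$ is therefore within an asymptotic factor $1+1/\nu$ of the best possible.

Two smaller examples explain the remaining qualifications.
First, Theorem~\ref{thm:memory}(b) cannot hold for every initial state.
The dynamics
\[
  a^+=a(1-a),\qquad c^+=c+au,\qquad y^+=c^+y,\qquad z^+=(c^+)^2z
\]
are a submersion at $(a,c,y,z,u)=(0,1,1,1,0)$.
From $\xi_0=(1,0,1,1)$, they give $y_j=u_1^j$ and $z_j=u_1^{2j}$.
For $K=2t$, the space $T_{t+1}$ contains the independent functions $z_j=y_{2j}$ with $t/2<j\le t$, so its dimension is at least $K/4$.
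With bounded controls, Theorem~\ref{thm:links} applies.
Thus no bound in terms of clique size and degree alone can hold for all varieties.

Second, the window $b$ in Theorem~\ref{thm:lattice} cannot be bounded by degrees and dimensions.
Consider a chain with states $(a,y,z)$ and constraints $a^+=a+1$, $ya=1$, and $z(a+M)=1$, where $M$ is a positive integer.
Far from the ends of the chain, the $M$ independent functions $1/(a_t+i)=z_{t+i-M}=y_{t+i}$, $1\le i\le M$, lie in the canonical space of the overlap at time $t$.
Theorem~\ref{thm:lattice} places that space in the span of at most $b$ cliques, so $b\ge M/\varpi$.

\section{Conclusion}

For varieties sampled by rollouts, the bound of the global sample-based program can be kept in full while its equations are localized.
The separators must be adapted to the variety, and the cost of doing so is measured by the sampler's memory.
Our guarantees assume exact arithmetic and access to Jacobians, and we have not studied the conditioning of the rank decisions or tested the method numerically.
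They also recover $\bglob$, which may lie below $f^*$ at a given degree.
A stability analysis of the two sweeps, and experiments on how often the additional separators close the gap in planning problems, are natural next steps.

\end{document}
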